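\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}

\title{Optimal Routing to Two Identical Processor Sharing Servers with General Job Sizes is NEXP-hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Poisson arrivals with i.i.d.\ sizes, unknown to the dispatcher, are routed to two identical egalitarian processor sharing servers. The arrival rate and a piecewise constant hazard rate for the size are given in binary. Approximating the optimal mean response time to within one time unit is shown to be NEXP-hard, even for nearly constant hazard rates. Hence no polynomial time algorithm does so, whether or not P equals NP. With unary data the problem is NP-hard, and on finite horizons no polynomial time dispatcher always attains this accuracy unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The hard instances have load close to one.
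\end{abstract}

\section{Introduction}

Routing jobs to processor sharing servers is a basic problem of load balancing \cite{Bonomi}, \cite{GHSW}. Borkar and Pattathil \cite{BP} treat a slotted, memoryless version as a restless bandit \cite{Whittle}, \cite{Nino} and derive an index policy for it. They end by asking how far the approach extends to richer processor sharing models, and by asking for approximations with provable error bounds. The most standard richer model allows a general job size distribution. There are reasons to expect this change to be harmless. The stationary queue length of a single Poisson-fed processor sharing queue depends on the size distribution only through its mean. For identical servers and exponential sizes, joining the shortest queue is optimal \cite{Winston}. This optimality can fail in other queues \cite{Whitt}, but under processor sharing, simulations find the performance of the rule almost unaffected by the size distribution \cite{GHSW}.\\

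\noindent We show that the change makes the optimal cost provably intractable, already for two identical servers and equal holding costs. Let $\rho$ be the load and fix $\theta\in(0,1)$. For piecewise constant hazard rates within $\theta$ of the constant $1$, with data in binary, it is NEXP-hard to approximate the optimal mean response time to within $(1-\rho)^{\theta-1}$. On the hard instances the optimum has order $(1-\rho)^{-1}$. Thus no relaxation or numerical scheme running in polynomial time can certify the optimum to this accuracy on all instances, and this conclusion needs no unproved hypothesis. We also obtain hardness of the heavy traffic constant and, on finite horizons and under a standard hypothesis, of the routing decisions themselves. Theorem \ref{main} has the precise statements.\\

\noindent The closest earlier result is that of Papadimitriou and Tsitsiklis \cite{PT}. They prove that optimal control of closed multiclass networks is EXP-complete and that restless bandits are PSPACE-hard. Their instances grow through the number of servers, classes or arms. Recent \#P-hardness results in stochastic scheduling \cite{MPUZ}, \cite{Hwang}, the latter for two machines, use a list of jobs with individual size distributions. Here there are two servers and one class, and the whole instance sits in the distribution common to all jobs.\\

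\noindent The mechanism is the following. With exponential sizes, sending bursts of arrivals to one server and then the other costs nothing as long as neither idles. A small perturbation of the hazard rate breaks this tie. Its effect turns out to be the energy of the sequence of bursts in a translation invariant spin chain, whose couplings we can prescribe. The use of tilings to make translation invariant energies NEXP-hard follows Gottesman and Irani \cite{GI}; see also \cite{AI}, \cite{WC}.\\

\noindent Section 2 sets up the control problem. Section 3 builds a job size distribution from a spin chain. Section 4 expresses the cost of an arbitrary policy through the energy of the chain, which gives a lower bound, and section 5 matches this bound with an explicit policy. The hardness results are deduced in section 6, and section 7 discusses their limits. The combinatorial reduction is in the Appendix.

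\section{The Model}

Jobs arrive in a Poisson process of rate $\lambda$ at an initially empty system of two unit speed servers. Each job is assigned to a server on arrival and stays there. A server holding $x$ jobs serves each at rate $1/x$. Sizes are independent copies of a random variable $S$ with hazard rate $g$, so that
$$\bar F(a):=\mathbb{P}(S>a)=\exp\Big(-\int_0^a g\Big).$$
The \emph{age} of a job is the service it has received. Let $X_i(t)$ and $W_i(t)$ be the number of jobs and the unfinished work at server $i$, and put $X=X_1+X_2$, $W=W_1+W_2$. We write
$$\rho=\lambda\E[S]/2,\qquad \varepsilon=1-\rho.$$
An \emph{instance} consists of a rational $\lambda>0$ and a step function $g$, with finitely many rational breakpoints and rational values in $[1/2,2]$, such that $\rho<1$.\\

\noindent An \emph{admissible} policy routes each arrival using the observed history, namely the past arrivals, decisions and departures, together with an independent random seed. It therefore knows all ages, but learns a size only when that job leaves. The cost of a policy $\pi$ is its mean response time
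$$R(\pi)=\limsup_{T\uparrow\infty}\frac{1}{\lambda T}\,\E\big[\text{total response time of the jobs arriving in }[0,T]\big],$$
and $R^*$ is the infimum over admissible policies.\\

\noindent We mostly work with the \emph{truncated system}, in which arrivals stop at time $T$ and the remaining jobs are served to completion. Its cost is
$$\Gamma_T(\pi)=\E\int_0^\infty X(t)\,dt<\infty,$$
with infimum $\Gamma_T^*$. Deleting later arrivals from a processor sharing server cannot delay earlier jobs. Hence
\begin{equation}\label{trunc}
R(\pi)\ \geq\ \limsup_{T\uparrow\infty}\frac{\Gamma_T(\pi)}{\lambda T}.
\end{equation}
In the truncated system, let $s_i(t)=1$ if $t\le T$ and an arrival at time $t$ would go to server $i$, and let $s_i(t)=-1$ otherwise. Throughout, the constants implied by $O(\cdot)$ are absolute. In particular they do not depend on the policy.

\section{From a spin chain to a job size distribution}

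A \emph{coupling} is a finitely supported family $J=(J_d)_{d\geq1}$ of rationals with
$$\sum_d J_d=0,\qquad \sum_d|J_d|=1.$$
It is specified by listing its nonzero entries, and its \emph{range} $D$ is the largest $d$ with $J_d\neq0$. The \emph{energy} of a periodic sequence $(\sigma_m)\in\{-1,1\}^{\Z}$ is the mean over $m$ of $\sum_dJ_d\sigma_m\sigma_{m+d}$. Let $e(J)\in[-1,1]$ be the infimum of these energies.\\

\noindent Our starting point is the \emph{tiling problem}. We are given a finite set of tiles, a horizontal and a vertical compatibility relation, a tile $t_0$ and an integer $n$. We must decide whether the $n\times n$ square has a compatible tiling with $t_0$ in its first corner. This is NEXP-complete for $n$ in binary and NP-complete for $n$ in unary (\cite[Chapter 20]{Papa}, \cite{Boas}). The usual reduction from Turing machines works for every sufficiently large $n$, so we may assume $n=2^k$ with $k\geq1$.

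\begin{lemma}\label{spin}
From a tiling instance with $n$ in binary one can compute in polynomial time a coupling $J$ and rationals $\alpha$ and $\gamma>0$ such that $e(J)\le\alpha$ if a tiling exists, and $e(J)\geq\alpha+\gamma$ otherwise. The range of $J$ and all numerators and denominators are bounded by a polynomial in $n$ and the number of tiles.
\end{lemma}

\noindent The proof involves no queues and is deferred to the Appendix.

\begin{lemma}\label{window}
Let $L\geq 2D$ be even.
\begin{enumerate}
\item For any numbers $y_m\in[-1,1]$,
$$\frac1L\sum_{m=0}^{L-1}\sum_dJ_d\,y_my_{m+d}\ \geq\ e(J)-\frac{2D}{L}.$$
\item Some sign sequence with $\sigma_{m+L/2}=-\sigma_m$ has energy at most $e(J)+4D/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
The sum is affine in each $y_m$, so its minimum is attained at signs. Repeating the first $L$ signs periodically alters the inner sum for at most $D$ values of $m$, each by at most $2$. This proves the first claim.

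Averaging over the shifts of nearly optimal periodic sequences shows that some sign string has average at most $e(J)$ over $0\le m<L/2$. Extend its first $L/2$ signs by $\sigma_{m+L/2}=-\sigma_m$. The products $\sigma_m\sigma_{m+d}$ now have period $L/2$, and again at most $D$ inner sums have changed.
\end{proof}

Fix a coupling $J$. Let $\delta\le\min(\delta_0,1/D)$ be the reciprocal of an integer, where $\delta_0$ is a sufficiently small absolute constant. Set
\begin{equation}\label{scales}
h=\delta^7,\qquad H=\delta^6,\qquad \ell=2\delta^5,\qquad w=2\delta^4,\qquad \eta=\delta^{20}.
\end{equation}
On the age axis, $H$ will be the distance between spins, $h$ the resolution at which they are read, $\ell$ a bound on the interaction range, and $w$ the length of an averaging window. We use Lemma \ref{window} with $L=w/H=2\delta^{-2}$, so that $2D/L\le\delta$. Define
$$\psi(a)=\sum_dJ_d\Big(1-\frac{|a-dH|}{h}\Big)^+,\qquad B(a)=\frac{1}{\delta^3h}\int_a^{a+\delta^3h}\psi.$$
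Both functions are supported in $(0,\ell)$. The tents in $\psi$ are disjoint, so $|\psi|\le1$ and
\begin{equation}\label{B}
|B-\psi|\le\delta^3,\qquad |B'|\le \frac1h,\qquad \int|B'|\le2,\qquad |B''|\le2\delta^{-17}.
\end{equation}
Moreover $B''$ is a rational step function with at most six breakpoints for each nonzero $J_d$. We choose the job size distribution
\begin{equation}\label{law}
g=1+\eta B'',\qquad\text{that is,}\qquad \bar F(a)=e^{-a-\eta B'(a)}.
\end{equation}
Then $|g-1|\le2\delta^3$. Until the end of section 5 we assume that $\lambda$ and $T$ satisfy
\begin{equation}\label{regime}
0<\varepsilon\le\delta^{66},\qquad T\geq\varepsilon^{-3}.
\end{equation}
Put
$$m_0=\int_0^\infty\bar F(u)e^{-u}du,\qquad \kappa=\frac{2m_0}{\E[S]},\qquad b=\frac{\kappa\lambda\E[S^2]}{4\varepsilon}.$$
By (\ref{B}), each of $\E[S]$, $\E[S^2]/2$, $2m_0$, $\lambda/2$ and $\varepsilon b$ equals $1+O(\eta)$.\\

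\noindent Write $j\to k$ if job $k$ joins a server at which job $j$ is present, and let $a_{jk}$ be the age of $j$ at that moment. The next lemma compares two known expansions, the pairwise formula for processor sharing delay (see, e.g., \cite{Hyytia}) and Brumelle's formula for the workload \cite{Brumelle}.

\begin{lemma}\label{pairs}
There is a function $\phi$, equal to $\eta\psi+O(\eta\delta^3)$ on $[0,\ell]$ and to zero beyond $\ell$, such that every admissible policy satisfies
$$\Gamma_T=\kappa\,\E\int_0^\infty W\,dt+\E\sum_{j\to k}\phi(a_{jk})+O(T).$$
\end{lemma}

\begin{proof}
The response time of a job is its own size plus the service given to other jobs at its server during its stay. Two jobs receive equal service while they are together. Hence
$$\int_0^\infty X\,dt=\sum_kS_k+2\sum_{j\to k}\min(S_k,\,S_j-a_{jk}).$$
Next, $W_i^2/2$ decreases at rate $W_i$, and its total decrease equals the sum of its upward jumps. Hence
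$$\int_0^\infty W\,dt=\sum_kS_k^2/2+\sum_{j\to k}S_k(S_j-a_{jk}).$$
Given the history and the decision at the arrival of $k$, the variables $S_k$ and $S_j-a_{jk}$ are independent, with tails $\bar F(\cdot)$ and $\bar F(a_{jk}+\cdot)/\bar F(a_{jk})$. Taking expectations gives the stated identity with
$$\phi(a)=\int_0^\infty2\big(\bar F(u)-m_0\big)\frac{\bar F(a+u)}{\bar F(a)}\,du.$$
Since $\int_0^\infty(\bar F(u)-m_0)e^{-u}du=0$, this can be written as
$$\phi(a)=e^{\eta B'(a)}\int_0^\infty2\big(\bar F(u)-m_0\big)e^{-u}\big(e^{-\eta B'(a+u)}-1\big)\,du.$$
The integrand vanishes unless $a+u<\ell$. In that range $2(\bar F(u)-m_0)e^{-u}=1+O(\ell)$, and $\eta|B'|\le\delta^{13}\le\ell$ everywhere. Thus
$$\phi(a)=-\eta\int_a^\infty B'+O\Big(\eta\ell\int|B'|\Big)=\eta B(a)+O(\eta\ell),$$
and (\ref{B}) completes the proof.
\end{proof}

\section{Structural properties of the cost}

Fix an admissible policy and a server $i$ in the truncated system. We use the standard time change for processor sharing \cite{Grish}. The \emph{virtual time} of the server and its inverse are
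$$v_i(t)=\int_0^t\frac{\one\{X_i>0\}}{X_i}\,dt',\qquad \tau(v)=\inf\{t:v_i(t)>v\}.$$
A job $j$ that arrives at virtual time $u_j$ is present during $[u_j,u_j+S_j)$, and $a_{jk}=u_k-u_j$. Let $x(v)=X_i(\tau(v))$ and $s(v)=s_i(\tau(v))$, with $x(v)=0$ and $s(v)=-1$ if $\tau(v)=\infty$. Since $dt=x\,dv$ while the server is busy,
\begin{equation}\label{change}
\int_0^\infty x(v)^2dv=\int_0^\infty X_i\,dt,\qquad \E\int_0^\infty x(v)\,dv=O(T).
\end{equation}
Let $A(v,y)$ be the number of jobs with $u_j\in(v,v+y]$, and define
$$\bar s(u)=\frac1h\int_u^{u+h}s,\qquad \Delta(v)=\sup_{v\le u\le v+2w}|x(u)-x(v)|.$$
We write $\E_v$ for conditional expectation given the observed history at $\tau(v)$.

\begin{lemma}\label{local}
Let $v\geq0$ and $x=x(v)$.
\begin{enumerate}
\item $\E_v\Delta(v)^2=O(w^2x^2+wx)$. For $y\le2w$ we have $\E_vA(v,y)=O(yx)$ and $\E_vA(v,y)^2=O(y^2x^2+yx)$.
\item For $v\le u\le v+2w-h$,
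$$A(u,h)=hx\big(1+\bar s(u)\big)+\xi(u),\qquad\text{where}\quad \E_v\xi(u)^2=O(\delta^2h^2x^2+hx).$$
\end{enumerate}
\end{lemma}

\begin{proof}
If $x=0$ there are no further events, so let $x\geq1$. In virtual time, departures have intensity at most $2x(u)$, and arrivals to a busy server have intensity $\frac\lambda2x(u)(1+s(u))$. A job that opens a later busy period has the same virtual time as the departure that closed the previous one. Such arrivals therefore have intensity at most $2\cdot\one\{x(u)=1\}$.

Thus $x(\cdot)$ has jumps of size at most one, with intensity $O(x(u))$. Comparison with a linear birth process gives $\E_vx(u)=O(x)$ and $\E_vx(u)^2=O(x^2)$ for $v\le u\le v+2w$. On a subinterval of length $y$, the compensators of $x(\cdot)$ and of the arrival count then have total variation with mean $O(yx)$ and second moment $O(y^2x^2)$. The martingale parts have variance $O(yx)$. With Doob's inequality this proves the first claim.

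The compensator of $A(u,h)$ equals $hx(1+\bar s(u))+O(h(\delta x+\Delta(v)+1))$, and the martingale part has variance $O(hx)$. This proves the second claim.
\end{proof}

The \emph{local energy} of the routing decisions at this server is
$$\En(v)=\frac1w\int_v^{v+w}\sum_dJ_d\,\bar s(u)\,\bar s(u+dH)\,du\ \in[-1,1].$$
We write $x_i$ and $\En_i$ when the server has to be named. The following representation is the main step.

\begin{lemma}\label{rep}
Every admissible policy satisfies
$$\Gamma_T=\kappa\,\E\int_0^\infty W\,dt+\eta h\sum_{i=1}^2\E\int_0^\infty x_i(v)^2\En_i(v)\,dv+O(\delta\eta h\,\Gamma_T+T).$$
\end{lemma}

\begin{proof}
Work at one server and number its jobs in order of arrival. Call a pair $j<k$ \emph{close} if $u_k-u_j\le\ell$. Call it \emph{broken} if in addition $S_j\le u_k-u_j$.

We first count such pairs. As $x(0)\le1$, Lemma \ref{local} shows that the close pairs with $u_j<\ell$ have mean number $O(1)$. Every other close pair lies in $(v,v+2\ell]$ for a set of $v\geq0$ of measure at least $\ell$. By Lemma \ref{local} and (\ref{change}),
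$$\E\#\{\text{close pairs}\}\le O(1)+\frac1\ell\int_0^\infty\E A(v,2\ell)^2dv=O(\ell\,\Gamma_T+T).$$
Now write $A=A(v,2\ell)$, let $Z$ count those of these $A$ jobs whose size is at most $\ell$, and let $q=\mathbb{P}(S\le\ell)\le2\ell$. Whether a job is counted in $A$ is determined before its size is drawn. So $Z-qA$ is a sum of martingale differences, and $\E(Z-qA)^2\le q\,\E A$. It follows that
$$\E[ZA]\le\ell\,\E A^2+\ell^{-1}\E Z^2=O(\ell\,\E A^2+\E A)=O\big(\ell^3\E x(v)^2+\ell\,\E x(v)\big).$$
The window contains at most $ZA$ broken pairs, so the same integration gives
$$\E\#\{\text{broken pairs}\}=O(\ell^2\Gamma_T+T).$$
A close pair satisfies $j\to k$ exactly when it is not broken. Both $\delta^3\ell$ and $\ell^2$ are $O(\delta h)$. The description of $\phi$ in Lemma \ref{pairs} therefore yields
\begin{equation}\label{phipsi}
\E\sum_{j\to k}\phi(a_{jk})=\eta\,\E\sum_{j<k}\psi(u_k-u_j)+O(\delta\eta h\,\Gamma_T+T).
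\end{equation}

The set of $u$ for which $j$ is counted in $A(u,h)$ and $k$ is counted in $A(u+dH,h)$ has measure $(h-|u_k-u_j-dH|)^+$. Consequently
\begin{equation}\label{exact}
h\sum_{j<k}\psi(u_k-u_j)=\int_{-\infty}^\infty Q(v)\,dv,
\end{equation}
where
$$Q(v)=\frac1w\int_v^{v+w}\sum_dJ_d\,A(u,h)A(u+dH,h)\,du.$$
The range $v<0$ involves only jobs with $u_j\le2w$, and contributes $O(h)$ in mean. For $v\geq0$ and $x=x(v)$, apply the second part of Lemma \ref{local}. By the Cauchy--Schwarz inequality and $(hx)^{3/2}\le\delta h^2x^2+hx/\delta$,
\begin{align*}
\E_v\big[A(u,h)A(u+dH,h)\big]&=h^2x^2\,\E_v\big[(1+\bar s(u))(1+\bar s(u+dH))\big]\\
&\quad+O(\delta h^2x^2+hx/\delta).
\end{align*}
Multiply by $J_d$, sum over $d$ and average over $u\in[v,v+w]$. The averages of $\bar s(u+dH)$ and of $\bar s(u)$ differ by at most $2DH/w\le\delta$. Since $\sum_dJ_d=0$, the constant and linear terms in the product contribute only $O(\delta h^2x^2)$. Hence
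$$\E_vQ(v)=h^2x^2\,\E_v\En(v)+O(\delta h^2x^2+hx/\delta).$$
Integrate over $v$ using (\ref{change}), and substitute in (\ref{exact}) and (\ref{phipsi}). Summing over the two servers and applying Lemma \ref{pairs} gives the claim.
\end{proof}

\begin{lemma}\label{lower}
Every admissible policy satisfies $\Gamma_T\geq bT\big(1+\eta h(e(J)-O(\delta))\big)$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{window} to $y_m=\bar s(u+mH)$ and average over $u\in[v,v+H]$. This gives $\En_i(v)\geq e(J)-\delta$ on every sample path.

Let $\widetilde W$ be the workload of one server of speed $2$ fed with all the jobs. Then $W\geq\widetilde W$, and Dynkin's formula gives
$$\E\widetilde W(T)^2=\lambda\E[S^2]\,T-4\varepsilon\,\E\int_0^T\widetilde W\,dt.$$
The variable $\widetilde W(T)$ is stochastically dominated by the stationary M/G/1 workload, whose second moment is $O(\varepsilon^{-2})$ by the Pollaczek--Khinchine formula. As $T\geq\varepsilon^{-3}$, we get $\kappa\,\E\int_0^\infty W\,dt\geq bT-O(T)$. Lemma \ref{rep} and (\ref{change}) now give
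$$\Gamma_T\geq bT+\eta h\big(e(J)-O(\delta)\big)\Gamma_T-O(T).$$
The claim follows because $1/b=O(\varepsilon)=O(\delta\eta h)$.
\end{proof}

\section{A nearly optimal policy}

To match Lemma \ref{lower}, a policy has to keep both servers busy while imposing a low energy pattern on the arrivals. We keep nearly all jobs at server 1 and use server 2 as a buffer.\\

\noindent Take $(\sigma_m)$ from the second part of Lemma \ref{window}, and set
$$\sigma(z)=\frac1h\int_z^{z+h}\sigma_{\lfloor y/H\rfloor}\,dy,\qquad G(z)=2w-(1-\delta)\int_0^z\sigma(y)\,dy.$$
The function $\sigma$ has period $w$ and mean zero, with $|\sigma|\le1$ and $|\sigma'|\le2/h$. It equals $\sigma_{\lfloor z/H\rfloor}$ outside a fraction $\delta$ of each period. Hence $G$ is periodic and $w\le G\le3w$.

Let $z=z(t)$ be the virtual time elapsed at server 1 since it was last empty, and let
$$Y=X_2-G(z)X_1.$$
The policy $\pi^*$ \emph{sends an arrival to server 1 if $Y>0$, and to server 2 otherwise.} It is an index policy, with indices $G(z)X_1$ and $X_2$. Each index depends only on the queue length history of its own server.\\

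\noindent Below, $\Gen$ is the generator of the Markov process formed by the ages and $z$, for $t<T$. Our test functions do not depend on $z$ when $X_1=0$, so resetting $z$ does not change them. They are polynomially bounded in the number of arrivals, which justifies Dynkin's formula. The next proof is a drift argument in the style of \cite{ES}.

\begin{lemma}\label{drift}
Under $\pi^*$,
\begin{gather}
\E\int_0^TY^2dt=O(T\delta^{-2}),\qquad \E\int_0^T|Y|\,dt=O(T\delta^{-1}),\label{Y}\\
\E X(T)^2+\E\int_T^\infty X\,dt=O(T\delta^{-5}),\label{tail}\\
\kappa\,\E\int_0^\infty W\,dt\le bT\big(1+O(\delta\eta h)\big).\label{work}
\end{gather}
\end{lemma}

\begin{proof}
Server 2 receives jobs at rate $1-s_1+O(\delta^3)$, and completes them at rate $1+O(\delta^3)$ when busy. Events at server 1 change $Y$ by $O(w)$. When $X_1>0$ we have $dz/dt=1/X_1$, so $Y$ moves between events at speed $-G'(z)$. Therefore
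\begin{equation}\label{LY}
\Gen Y=-s_1+(1-\delta)\sigma(z)\one\{X_1>0\}+\one\{X_2=0\}+O(\delta^3).
\end{equation}
If $Y>0$, then $s_1=1$ and $X_2>0$, so $\Gen Y\le-\delta/2$. If $Y\le0$, then $s_1=-1$, so $\Gen Y\geq\delta/2$. The jumps of $Y$ have size at most one and occur at rate $O(1)$. Hence
$$\Gen|Y|^3\le-\tfrac32\delta Y^2+O(|Y|+1)\le-\delta Y^2+O(1/\delta).$$
This gives the first bound in (\ref{Y}), and Cauchy--Schwarz gives the second.

Let $I(t)$ be the number of idle servers. If $X_1=0$ then $Y=X$, and if $X_2=0$ then $|Y|\geq wX$. So
\begin{equation}\label{idle}
X\le|Y|/w\qquad\text{whenever } I>0.
\end{equation}
Since $1/2\le g\le2$, the conditional mean of $W$ given the observed history lies in $[X/2,2X]$. The workload decreases at rate $2-I$, so Dynkin's formula for $W^2$ and (\ref{idle}) give
\begin{align}
\E W(T)^2+4\varepsilon\,\E\int_0^TW\,dt&=\lambda\E[S^2]\,T+2\,\E\int_0^TWI\,dt\nonumber\\
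&\le\lambda\E[S^2]\,T+\frac4w\,\E\int_0^T|Y|I\,dt.\label{W2}
\end{align}
By (\ref{Y}), this shows $\E W(T)^2=O(T\delta^{-5})$. Now $\E X(T)^2\le4\E W(T)^2$ and
$$\E\int_T^\infty X\,dt\le\E[X(T)W(T)]\le2\E X(T)^2,$$
which proves (\ref{tail}).

Balancing the work brought in against the work done, and using (\ref{regime}), we get
$$\E\int_0^TI\,dt=2\varepsilon T+\E W(T)=O(\varepsilon T).$$
Cauchy--Schwarz and (\ref{Y}) then give $\E\int_0^T|Y|I\,dt=O(T\sqrt\varepsilon/\delta)$. Insert this in (\ref{W2}) and use $\int_T^\infty W\,dt\le W(T)^2/2$. The result is
$$\kappa\,\E\int_0^\infty W\,dt\le bT\big(1+O(\delta^{-5}\sqrt\varepsilon)\big).$$
Finally $\delta^{-5}\sqrt\varepsilon\le\delta^{28}=\delta\eta h$.
\end{proof}

\begin{lemma}\label{track}
Under $\pi^*$,
$$\E\int_0^\infty X_1\,|s_1-\sigma(z)|\,dt=O\big(\sqrt\delta\,\Gamma_T+T\delta^{-9}\big).$$
\end{lemma}

\begin{proof}
Write $\sigma$ for $\sigma(z)$. We have $\Gen(X_1\sigma)=O(1/h)$, and simultaneous jumps of $X_1\sigma$ and $Y$ contribute $O(1)$ to the generator of their product. So by (\ref{LY}) and (\ref{idle}),
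$$\Gen(X_1\sigma Y)=X_1\sigma(\sigma-s_1)+O(\delta X_1+|Y|/h+1).$$
Let $\beta\le\delta$ be the mean of $1-\sigma^2$ over a period, and put $V(z)=\int_0^z(1-\sigma(y)^2-\beta)\,dy$. Then $|V|\le w$, and
$$\Gen\big(X_1^2V(z)\big)=X_1(1-\sigma^2)+O(\delta X_1+1).$$
Since $(s_1-\sigma)^2=2\sigma(\sigma-s_1)+1-\sigma^2$, the function $f=2X_1\sigma Y+X_1^2V(z)$ satisfies
$$\Gen f=X_1(s_1-\sigma)^2+O(\delta X_1+|Y|/h+1),\qquad |f|\le3X^2.$$
Dynkin's formula with (\ref{Y}) and (\ref{tail}) gives
$$\E\int_0^TX_1(s_1-\sigma)^2dt=O(\delta\,\Gamma_T+T\delta^{-8}).$$
Now use $|y|\le\sqrt\delta+y^2/\sqrt\delta$ on $[0,T]$, and (\ref{tail}) after time $T$.
\end{proof}

\begin{lemma}\label{upper}
Both $\Gamma_T(\pi^*)/T$ and $\lambda R(\pi^*)$ are at most
$$b\big(1+\eta h(e(J)+O(\sqrt\delta))\big).$$
\end{lemma}

\begin{proof}
Work in the virtual time of server 1, and let $\zeta(u)\le2$ be the value of $|s_1-\sigma(z)|$ at virtual time $u$.

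Suppose first that the server does not empty in $(v,v+2w]$. There $\sigma(z)$ is a fixed translate of $\sigma$. Its moving average over length $h$ agrees with the corresponding translate of the step function $\sigma_{\lfloor\cdot/H\rfloor}$, outside a fraction $2\delta$ of each period. By the choice of $(\sigma_m)$,
$$\En_1(v)\le e(J)+O(\delta)+O\Big(\frac1w\int_v^{v+2w}\zeta(u)\,du\Big).$$
If instead the server empties in this window, then $\Delta(v)\geq x_1(v)-1$, and so $x_1(v)^2\le2\Delta(v)^2+2x_1(v)$. We also have $x_1(v)^2\le2x_1(u)^2+2\Delta(v)^2$ for every $u$ in the window. In both cases, therefore,
\begin{align*}
x_1(v)^2\En_1(v)&\le\big(e(J)+O(\delta)\big)x_1(v)^2\\
&\quad+O\Big(\frac1w\int_v^{v+2w}x_1(u)^2\zeta(u)\,du+\Delta(v)^2+x_1(v)\Big).
\end{align*}
The integral $\int_0^\infty x_1(u)^2\zeta(u)\,du$ is the one in Lemma \ref{track}. Integrating over $v$ and using Lemma \ref{local} and (\ref{change}), we obtain
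$$\E\int_0^\infty x_1^2\En_1\,dv\le e(J)\,\E\int_0^\infty X_1\,dt+O\big(\sqrt\delta\,\Gamma_T+T\delta^{-9}\big).$$
At server 2 we have $|\En_2|\le1$ and $X_2\le|Y|+3wX$. By (\ref{Y}) and (\ref{tail}), $\E\int_0^\infty X_2\,dt=O(w\Gamma_T+T\delta^{-5})$. Lemma \ref{rep} and (\ref{work}) now yield
$$\Gamma_T\le bT\big(1+O(\delta\eta h)\big)+\eta h\big(e(J)+O(\sqrt\delta)\big)\Gamma_T,$$
which gives the bound on $\Gamma_T(\pi^*)$.

The policy $\pi^*$ does not depend on $T$. So in the untruncated system, $T^{-1}\E\int_0^TX\,dt$ obeys the same bound for all large $T$. For a large enough constant $N$, the mean fraction of time with $X\le N$ is then at least $1/2$. From any such state, the probability of being empty one time unit later is bounded away from zero. Thus the system is empty for a positive fraction of time. It regenerates on emptying, so the cycle length and the integral of $X$ over a cycle have finite means. Each job leaves in the cycle in which it arrives. The renewal reward theorem gives $\lambda R(\pi^*)=\lim_TT^{-1}\E\int_0^TX\,dt$, which completes the proof.
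\end{proof}

\section{Intractability}

Lemmas \ref{lower} and \ref{upper}, with (\ref{trunc}) and $\eta h=\delta^{27}$, prove the following.

\begin{theorem}\label{transfer}
There are absolute constants $c\geq1$ and $\delta_0>0$ with the following property. Let $J$ be a coupling of range $D$, let $\delta\le\min(\delta_0,1/D)$ be the reciprocal of an integer, and let job sizes follow (\ref{law}). If $0<1-\rho\le\delta^{66}$, then
$$\Big|\frac{\lambda R^*}{b}-1-\delta^{27}e(J)\Big|\le c\,\delta^{27}\sqrt\delta.$$
The same holds with $\Gamma_T^*/T$ in place of $\lambda R^*$, for every $T\geq(1-\rho)^{-3}$.
\end{theorem}

By a \emph{polynomial time dispatcher} we mean a possibly randomized algorithm that routes each arrival from the instance, the horizon and the observed history. It reads event times to polynomially many digits and runs in time polynomial in the length of these data. Every index policy whose indices can be computed in this way is an example, whether the indices depend on queue lengths or on ages.

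\begin{theorem}\label{main}
Fix $\theta\in(0,1)$. Consider two identical processor sharing servers, and only those instances for which $|g-1|\le\theta$.
\begin{enumerate}
\item With data in binary, it is NEXP-hard to approximate $R^*$ to within the additive error $(1-\rho)^{\theta-1}$. In particular, no polynomial time algorithm computes $R^*$ to within $1$.
\item Given $g$ and a positive rational tolerance in binary, it is NEXP-hard to approximate $\limsup_{\rho\uparrow1}(1-\rho)R^*$ to within that tolerance.
\item The problem in part 1 is NP-hard when the data are in unary and $1/(1-\rho)$ is polynomially bounded in the input length.
\item Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial time dispatcher achieves $\Gamma_T\le\Gamma_T^*+\lambda T$, an excess of one time unit per job, on all instances and horizons $T$ given in unary.
\end{enumerate}
\end{theorem}

\begin{proof}
Given a tiling instance, compute $J,\alpha,\gamma$ by Lemma \ref{spin}. Take $\delta$ to be the reciprocal of a polynomially bounded (in $D$ and $1/\gamma$) integer, with
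$$\delta\le\min(\delta_0,\,1/D,\,1/144),\qquad 2\delta^3\le\theta,\qquad 4c\sqrt\delta\le\gamma.$$
Define $g$ by (\ref{law}). The numbers $\E[S]$, $\E[S^2]$ and $m_0$ are sums of elementary integrals, one for each piece of $g$. They can be computed to any number of digits in polynomial time. Fix an integer $q\geq\max(66,28/\theta)$, and find a multiple $\lambda$ of $\delta^q/10$ for which $\delta^q/2\le\varepsilon\le\delta^q$. This instance is produced in polynomial time. Its numerators and denominators, and also $1/\varepsilon$, are bounded by a polynomial in $n$ and the number of tiles.

Put
$$r=\frac b\lambda\Big(1+\delta^{27}\big(\alpha+\tfrac\gamma2\big)\Big).$$
By Theorem \ref{transfer}, $R^*$ is below $r$ if a tiling exists and above $r$ otherwise. Since $b/\lambda\geq1/(3\varepsilon)$ and $\gamma/4\geq\sqrt\delta$, the distance in either case is at least
\begin{equation}\label{gap}
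\frac b\lambda\,\delta^{27}\,\frac\gamma4\ \geq\ \frac{4\delta^{28}}{\varepsilon}\ \geq\ 4\varepsilon^{\theta-1}\ \geq\ 4.
\end{equation}
We can compute $r$ to within $1$ in polynomial time. An approximation of $R^*$ to within $\varepsilon^{\theta-1}$ therefore decides the tiling instance. Taking $n$ in binary proves part 1, since $\mathrm{P}\neq\mathrm{NEXP}$ by the time hierarchy theorem. Taking $n$ in unary proves part 3.

The number $\varepsilon r$ does not depend on $\lambda$, and the first inequality in (\ref{gap}) holds for all $\varepsilon\le\delta^{66}$. So $\limsup_{\varepsilon\downarrow0}\varepsilon R^*$ lies on the appropriate side of $\varepsilon r$, at distance at least $4\delta^{28}$. This proves part 2.

For part 4, take $n$ in unary and $T=8\delta^{-3q}$. Then $\Gamma_T^*/(\lambda T)$ is separated from $r$ as in (\ref{gap}). Suppose such a dispatcher exists. The truncated system under it can be simulated in expected polynomial time, with negligible error when polynomially many digits are kept. The cost of a run is at most the number of jobs times their total size, so its second moment is $O(T^4)$. By Chebyshev's inequality, $O(T^2)$ independent runs estimate $\Gamma_T/(\lambda T)$ to within $1$ with probability at least $0.9$. The estimate is then within $2$ of $\Gamma_T^*/(\lambda T)$. Comparing it with $r$ decides an NP-complete problem in bounded error polynomial time.
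\end{proof}

\noindent\textbf{Remark 1:} The lower bound allows the dispatcher to use all ages, while $\pi^*$ uses only past queue lengths. Both theorems therefore also hold for dispatchers that observe just the queue length histories.

\section{Conclusions and Future Work}

Whittle's relaxation addresses the difficulty caused by having many servers. With general job sizes, processor sharing has a second source of difficulty, which is present with two servers and arbitrarily close to the exponential distribution. On our instances a nearly optimal index policy does exist, namely $\pi^*$, but its index encodes a solution of the tiling problem.

The hard instances have load close to one and a finely tuned hazard rate, and the relative gap tends to zero. Our results thus leave open approximation to within a fixed percentage, as well as the complexity at a fixed load. The statement about dispatchers concerns finite horizons, because the long run average does not charge for time spent searching for a good pattern. It also remains to decide for which size distributions a single processor sharing queue with observed ages is Whittle indexable.

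\section{Appendix}

\noindent\textbf{Proof of Lemma \ref{spin}:} We pass from tilings to words, then to phases, then to spins in the plane, and finally to spins on the line. Recall that $n=2^k$.\\

\noindent\textbf{Step 1: words.} A \emph{letter} is a quadruple $(\nu,f,t,c)$ with $\nu\in\{0,\dots,2k\}$, $f\in\{0,1\}$, a tile $t$ and a \emph{colour} $c\in\Z_3$. We require $f=1$ and $t=t_0$ if $\nu=2k$, and $f=0$ if $k\le\nu<2k$. For $d=2^j$ with $0\le j<2k$, let $\mathcal{R}_d$ consist of the ordered pairs of letters $(\nu,f,t,c)$, $(\nu',f',t',c')$ such that:
\begin{enumerate}
\item[(a)] $c'=c+d$;
\item[(b)] if $\max(\nu,\nu')\geq j$, then one of $\nu,\nu'$ equals $j$ and the other exceeds $j$;
\item[(c)] if $d=1$ and $\nu'<k$, then $f'=f$ and $(t,t')$ is horizontally compatible;
\item[(d)] if $d=n$ and $f'=0$, then $(t,t')$ is vertically compatible.
\end{enumerate}
By (a), the two letters of such a pair are distinct. A word $(a_x)$ on an interval of $\Z$ is \emph{valid} if $(a_x,a_{x+d})\in\mathcal{R}_d$ for each such $d$ whenever both positions lie in the interval.

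A tiling gives a valid word on $\Z$ of period $3n^2$. For $x\equiv in+i'\pmod{n^2}$ with $0\le i,i'<n$, use the tile in row $i$ and column $i'$. Take $f=\one\{i=0\}$ and $c=x\bmod3$, and let $\nu$ be the largest $j\le2k$ with $2^j\mid x$.

Conversely, take a valid word of length $2n^2$. By (b) and induction on $j\le 2k$, the positions with $\nu\geq j$ form exactly one residue class modulo $2^j$. So one of the first $n^2$ positions has $\nu=2k$, and it carries $t_0$. Read the $n^2$ letters starting there as $n$ rows. Rule (c) makes each row horizontally compatible, with $f$ constant along it. Every row after the first has $f=0$, so (d) gives vertical compatibility. Thus a tiling exists.\\

\noindent\textbf{Step 2: phases.} We encode letters by integers with distinct sums, a device used for circulant graphs in \cite{CGV}. Number the letters $1,\dots,N$ and put
$$p(a)=a+(3N^2+1)a^2+(3N^2+1)^2a^3.$$
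A sum of three values of $p$ determines the first three power sums of the letters, hence their multiset. The same then holds for sums of two values. Let $K=4\max_ap(a)$.

Let $\mathcal{D}=\{1,2,4,\dots,2^{2k-1}\}\cup\{3\}$. Put $\mathcal{A}_d=\{p(a')-p(a):(a,a')\in\mathcal{R}_d\}$ for $d\ne3$, and let $\mathcal{A}_3$ be the set of all differences $p(a')-p(a)$. On \emph{phases} $\omega_x\in\Z_{2K}$ we impose the constraints
\begin{equation}\label{phase}
\omega_{x+d}-\omega_x\in\mathcal{A}_d\pmod{2K},\qquad d\in\mathcal{D}.
\end{equation}
A valid word gives the solution $\omega_x=p(a_x)$. We claim that, conversely, a solution on an interval of $2n^2$ sites gives a valid word of that length. The modulus is large enough for each congruence between sums of values of $p$ below to be an equality.

Write $\omega_{x+1}-\omega_x\equiv p(b_x)-p(a_x)$ with $(a_x,b_x)\in\mathcal{R}_1$. The constraint with $d=2$ gives letters $a',b'$ and an equality of multisets
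$$\{b_x,b_{x+1},a'\}=\{a_x,a_{x+1},b'\}.$$
At least one of $b_x,b_{x+1}$ must lie in $\{a_x,a_{x+1}\}$. So either $b_x=a_{x+1}$, in which case we call $x$ \emph{forward}, or $b_{x+1}=a_x$, in which case we call $x$ \emph{backward}.

Suppose $x$ is forward and $x+1$ is backward. The constraint with $d=3$ gives $\{b_{x+1},b_{x+2},a'\}=\{a_x,a_{x+2},b'\}$ for some $a',b'$. Here $a_x$ and $a_{x+2}$ share a colour that neither $b_{x+1}$ nor $b_{x+2}$ has, which is impossible. Suppose $x$ is backward and $x+1$ is forward. Then $\{b_x,b_{x+2},a'\}=\{a_{x+1},a_{x+2},b'\}$. Now $b_x$ and $b_{x+2}$ share a colour that neither $a_{x+1}$ nor $a_{x+2}$ has, which is again impossible.

Hence all sites are forward or all are backward. Replacing $\omega_x$ by $-\omega_{-x}$ preserves (\ref{phase}) and reverses the order of the increments, so we may assume that all are forward. Give the last site the second letter of the last increment. Then $\omega_x\equiv p(a_x)+\text{const}$ on the whole interval. For $d\neq3$, (\ref{phase}) now gives $\{a_{x+d},a\}=\{a_x,a'\}$ for some $(a,a')\in\mathcal{R}_d$. As $a\neq a'$, we get $(a_x,a_{x+d})=(a,a')$, proving the claim.

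In particular, if there is no tiling, every periodic phase sequence violates (\ref{phase}) at a set of sites $x$ of density at least $1/(2n^2)$.\\

\noindent\textbf{Step 3: spins in the plane.} For doubly periodic $s:\Z^2\to\{-1,1\}$, let $\langle d,j\rangle$ be the mean of $s(x,y)s(x+d,y+j)$. Put $\Lambda=K\sum_{d\in\mathcal{D}}|\mathcal{A}_d|$ and
\begin{align*}
U_0&=\frac K4\sum_{d\in\mathcal{D}}\sum_{j\in\mathcal{A}_d}\big(\langle d,j+1\rangle+\langle d,j-1\rangle-2\langle d,j\rangle\big),\\
U_1&=U_0+K\Lambda\big(1-\langle0,1\rangle\big),\\
U&=U_1+(K+1)\Lambda\big(1+\langle0,K\rangle\big)+\Lambda\big(1-\langle0,2K\rangle\big).
\end{align*}
The coefficients of the correlations in $U$ are integers with sum zero. Those in $U_0$ have total absolute value at most $\Lambda$.

First we show that, in minimizing $U$, we may assume $s(x,y+K)=-s(x,y)$. Let $\beta$ be the density of sites where this fails, so that $1+\langle0,K\rangle=2\beta$. Choose $y_0$ uniformly over a vertical period. Keep $s$ on the strip $y_0\le y<y_0+K$, and extend it to a configuration $s'$ with $s'(x,y+K)=-s'(x,y)$. The correlations of $s'$ can be computed with the first spin in the strip. Every correlation in $U_1$ has $|j|\le K$. Its second spin differs from that in $s$ only if it lies outside the strip and agrees, in $s$, with the spin $K$ rows away inside the strip. Averaged over $y_0$, this has probability at most $\beta$. So the mean of $U_1(s')$ is at most
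$$U_1(s)+2(K+1)\Lambda\beta\le U(s).$$
Also $U(s')=U_1(s')$, so some choice of $y_0$ does not increase $U$.

Each column $s(x,\cdot)$ now has an odd number of sign changes per $K$ rows. If that number is one, the column is a square wave $\chi(y-\omega_x)$, where $\chi$ has period $2K$ and equals $1$ on $[0,K)$ and $-1$ on $[K,2K)$. Let the other columns have density $\beta'$, and replace each of them by $\chi$. This lowers $K\Lambda(1-\langle0,1\rangle)$ by at least $4\Lambda\beta'$ and raises $U_0$ by at most $4\Lambda\beta'$. So we may assume that all columns are square waves.

For square waves, $\langle d,j\rangle$ is the mean over $x$ of $C(\omega_{x+d}-\omega_x-j)$, where $C$ has period $2K$ and $C(z)=1-2|z|/K$ for $|z|\le K$. The quantity $\frac K4(C(z+1)+C(z-1)-2C(z))$ equals $-1$ at $z\equiv0$, equals $1$ at $z\equiv K$, and vanishes at all other integers. The sets $\mathcal{A}_d$ and $\mathcal{A}_d+K$ are disjoint modulo $2K$. Hence a satisfied constraint (\ref{phase}) contributes $-1$ to the sum whose mean is $U_0$, and a violated one contributes at least $0$. Also $K\Lambda(1-\langle0,1\rangle)=2\Lambda$.

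Put $U^*=2\Lambda-|\mathcal{D}|$. If a tiling exists, some periodic configuration of square waves has $U=U^*$. If not, every doubly periodic configuration has $U\geq U^*+1/(2n^2)$.\\

\noindent\textbf{Step 4: spins on the line.} Collect terms to write $U=U_c+\sum_{d,j}c_{d,j}\langle d,j\rangle$ with $U_c$ constant. Let
$$Q=\sum_{d,j}|c_{d,j}|,\qquad M=16n^2KQ,\qquad J_{dM+j}=c_{d,j}/Q,$$
with all other entries of $J$ zero. The offsets $dM+j$ that occur are positive and distinct, so $J$ is a coupling.

A periodic sequence $(\sigma_m)$ gives the doubly periodic configuration $s(x,y)=\sigma_{xM+y}$, for which $U$ equals $U_c$ plus $Q$ times the energy of $\sigma$. So if there is no tiling,
$$U_c+Q\,e(J)\geq U^*+\frac1{2n^2}.$$
If there is a tiling, take the square wave configuration $s$ with $U=U^*$, and set $\sigma_{xM+y}=s(x,y)$ for $0\le y<M$. Here $M$ is a multiple of $2K$, and each product of spins is altered for at most a fraction $2K/M$ of the sites. Therefore
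$$U_c+Q\,e(J)\le U^*+\frac{4KQ}{M}=U^*+\frac1{4n^2}.$$
Take $\gamma=1/(4n^2Q)$ and $\alpha=(U^*-U_c)/Q+\gamma$. The numbers $N$, $K$, $Q$ and the number of nonzero entries of $J$ are polynomial in $k$ and the number of tiles, and the range of $J$ is $O(n^2M)$. This gives the stated bounds on running time and size. \hfill$\Box$

\end{document}
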